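\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
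\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\transpose}{\mathsf{T}}

\title{Boundary KKT Stationarity of Stochastic Mirror Descent\\
without Sequence Convergence:\\ A Sharp Kernel--Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent Karush--Kuhn--Tucker (KKT) guarantees for nonconvex mirror descent at
the boundary are obtained by first proving that the iterates converge. This
route is closed for stochastic mirror descent with the classical stepsizes
\(k^{-1/2}\), whose iterates need not converge. We show that KKT stationarity
is then decided by the steepness of the kernel. Consider a Lipschitz
subanalytic objective on a polytope, bounded martingale noise, stepsizes
\(k^{-\gamma}\) with \(0<\gamma\le1\), and the power kernel with
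\(h''(x)=x^{-p}\), \(p\ge1\). Let \(\gamma_p=\min\{1/2,\,p/(3p-2)\}\). If
\(p\ne2\) and \(\gamma>\gamma_p\), the stepsize-weighted average distance from
the iterates to the KKT set tends to zero almost surely. If
\(\gamma\le\gamma_p\), there are a cubic polynomial, an initialization, and an
adapted noise for which no accumulation point is a KKT point. Thus, for
stepsizes \(k^{-1/2}\), the guarantee fails for Shannon entropy and for the
logarithmic barrier, and it holds for every steeper power kernel. The proof
uses the metric-flattening reparameterization in the range where it sends the
boundary to infinity, and shows that the reparameterized iterates become
self-similar.
\end{abstract}

\section{Introduction}

We study the nonsmooth nonconvex problem
\begin{equation}\label{eq:problem}
 \min_{x\in X}f(x),\qquad X:=\{x\in\R^n_+:Ax=b\}.
\end{equation}
Throughout, \(X\) is compact, \(X^\circ:=X\cap\R^n_{++}\) is nonempty, and \(f\)
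is locally Lipschitz and subanalytic on a neighborhood of \(X\). Analytic
objectives and Lipschitz semialgebraic objectives are included. With
\(\partial f\) denoting the Clarke subdifferential, the KKT set is
\[
 \cK:=\{x\in X:\text{some }r\in\partial f(x)+\range(A^\transpose)
 \text{ satisfies }r\ge0\text{ and }r_ix_i=0\text{ for all }i\}.
\]

\begin{definition}[Power kernel]
For \(p\ge1\), let \(h_p\) be a closed convex function on \([0,\infty)\), with
values in \((-\infty,+\infty]\), such that \(h_1'(x)=\log x\), and
\(h_p'(x)=-x^{1-p}/(p-1)\) if \(p>1\), for \(x>0\). Thus \(h_p''(x)=x^{-p}\).
The power kernel is \(\phi(x):=\sum_ih_p(x_i)\).
\end{definition}

The values \(p=1,2,3\) give Shannon entropy, the logarithmic barrier, and the
inverse barrier. Let
\(D_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\). Given
\(x_0\in X^\circ\), stochastic mirror descent sets
\begin{equation}\label{eq:smd}
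 x_{k+1}:=\arg\min_{x\in X}
 \Bigl\{\ip{g_k+\xi_k}{x}+\frac1{\alpha_k}D_\phi(x,x_k)\Bigr\},
 \qquad g_k\in\partial f(x_k).
\end{equation}
The stepsizes \(\alpha_k>0\) are deterministic, and
\(t_k:=\sum_{i<k}\alpha_i\to\infty\). The noise is a \emph{bounded martingale
noise}: for some filtration \((\mathcal F_k)\), the point \(x_k\) is
\(\mathcal F_k\)-measurable, \(\xi_k\) is \(\mathcal F_{k+1}\)-measurable,
\(\mathbb E[\xi_k\mid\mathcal F_k]=0\), and \(\norm{\xi_k}\) is bounded by a
constant. The minimizer in \eqref{eq:smd} exists, is unique, and belongs to
\(X^\circ\). For a suitable multiplier \(\lambda_k\), it satisfies
\begin{equation}\label{eq:dual}
 \nabla\phi(x_{k+1})=\nabla\phi(x_k)-\alpha_kr_k,\qquad
 r_k:=g_k+\xi_k+A^\transpose\lambda_k .
\end{equation}

\subsection{Challenges in KKT recovery without convergence}

\noindent\textbf{The role of sequence convergence.}
A mirror step hardly moves a coordinate that is close to zero, even if the
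corresponding entry of \(r_k\) is negative. This produces spurious stationary
points on the boundary~\cite{chen2024spurious}. A convergent trajectory cannot
end at one of them, because the time average of \eqref{eq:dual} then recovers
the missing sign condition~\cite{dingtoh2025interior}. Ding and
Toh~\cite{dingtoh2026} prove convergence, and hence KKT stationarity, for exact
gradients of definable relatively smooth objectives. Their framework covers
\(1\le p<2\), the range in which the boundary is at finite distance in the
Hessian metric. Closely related theorems are due to Chen and
So~\cite{chenso2026} and to Chen, Fan, and So~\cite{chen2026unified}. Stochastic
gradients and subgradients are left for future work in~\cite{dingtoh2026}.

\medskip
\noindent\textbf{Loss of convergence under noise.}
The classical stepsizes for \eqref{eq:smd} are of order
\(k^{-1/2}\)~\cite{nemirovski2009}. They are not square summable, and the
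iterates can fail to converge for the simplest objectives. If \(f=0\) on a
segment and the noise consists of independent signs, the dual variable is a
random walk and every point of the segment is an accumulation point. In this
regime, a time average of \eqref{eq:dual} mixes subgradients from distant
points and certifies none of them.

\medskip
\noindent\textbf{Stationarity of a nonconvergent sequence.}
We say that a run is \emph{essentially KKT} if
\begin{equation}\label{eq:essential}
 \frac1{t_K}\sum_{k<K}\alpha_k\dist(x_k,\cK)\longrightarrow0
 \qquad(K\to\infty).
\end{equation}
Equivalently, every essential accumulation point in the sense
of~\cite{bolte2020longterm} belongs to \(\cK\). The quantity in
\eqref{eq:essential} is also the mean distance to \(\cK\) of an iterate drawn
with probability proportional to \(\alpha_k\). Such randomized output is
customary in stochastic nonconvex optimization~\cite{ghadimi2013}. Unlike a
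Bregman residual, this distance does not vanish at spurious stationary points.
We therefore ask:

\begin{quote}\itshape
For which kernels and stepsizes is stochastic mirror descent essentially KKT,
whether or not its iterates converge?
\end{quote}

\paragraph{Contributions.}
Under the standing assumptions above, the answer is governed by
\begin{equation}\label{eq:threshold}
 \gamma_p:=\min\Bigl\{\frac12,\frac p{3p-2}\Bigr\}.
\end{equation}
This number equals \(1/2\) for \(p\le2\) and decreases to \(1/3\) as
\(p\to\infty\).
\begin{enumerate}
\item \textbf{KKT stationarity above the threshold.}
If \(p>2\) and \(\alpha_k=O(k^{-\gamma})\) with \(\gamma>\gamma_p\), almost every
run is essentially KKT. This includes stepsizes for which the iterates need not
converge. For \(1\le p<2\) and \(\gamma>1/2\), the same tools give almost sure
convergence to a KKT point. No smoothness, weak convexity, or strict
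complementarity is assumed (Theorem~\ref{thm:main}).

\item \textbf{Failure at and below the threshold.}
For every \(p\ge1\) and \(0<\gamma\le\gamma_p\), we construct a cubic polynomial
on a cube, an initial point, and a history-dependent bounded martingale noise
such that, with stepsizes \((k+k_0)^{-\gamma}\) for a suitable \(k_0\), no run
has a KKT accumulation point (Theorem~\ref{thm:counter}). For
\(\gamma\le1/3\), the construction applies to every kernel \(\sum_ih(x_i)\) with
\(h\) a definable \(C^2\) Legendre function and \(h''>0\).

\item \textbf{The classical stepsizes.}
For \(\gamma=1/2\), the guarantee \eqref{eq:essential} holds for all problems in
our class if and only if \(p>2\) (Corollary~\ref{cor:sharp}). The kernels that
succeed all lie outside the boundary-extension framework of~\cite{dingtoh2026}.
\end{enumerate}
Two questions are not settled here. We give no positive result for \(p=2\) and
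\(\gamma>1/2\). For \(p>2\), we do not exclude non-KKT accumulation points that
are visited for a vanishing fraction of the time.

The exponent \(p/(3p-2)\) has a simple interpretation. At time \(t\), every
coordinate is at least of order \(t^{-1/(p-1)}\). A violated sign condition thus
causes a speed of at least order \(t^{-p/(2p-2)}\) in the Hessian metric. Noise
can cause a systematic drift of order \(\alpha_k\asymp t^{-\gamma/(1-\gamma)}\).
The first speed dominates exactly when \(\gamma>p/(3p-2)\).

\medskip
\noindent\textbf{Related work.}
For the Euclidean stochastic subgradient method on definable functions, Davis
et al.~\cite{davis2020} prove that accumulation points are critical. Lai and
Song~\cite{laisong2025} prove convergence of the deterministic method for
stepsizes of order \(1/k\), and Chzhen and Schechtman~\cite{chzhen2026} obtain
convergence rates. No spurious boundary points arise in that setting. The
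last-iterate theorem for reshuffled mirror descent in~\cite{qiu2026} assumes
bounded dual iterates, so it concerns interior limits.

We take the reparameterization and the circuit bound from~\cite{dingtoh2026}.
Our test fields play the role of Mostowski's Lipschitz vector
fields~\cite{mostowski1985}; the associated stratifications were applied to
subgradient methods in~\cite{laisong2025}. We construct the fields instead from
the selection theorem of Fefferman and Shvartsman~\cite{fefferman2018}, and we
integrate them by Young's argument~\cite{young1936}. The self-similarity
statement is related to Thom's gradient conjecture~\cite{kmp2000}, to its version
at infinity~\cite{do2026}, and to the recent non-oscillation
theorem~\cite{nonosc2026}. Those results concern exact gradient trajectories,
whereas our iterates can oscillate forever. The monotone quantity in our proof
is modeled on that of Giga and Kohn~\cite{giga1985}. The counterexample uses the
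known drift that noise induces along a manifold of
minimizers~\cite{katzenberger1991,li2022}. The earlier example of Ding and Toh,
described in~\cite[Section~1.1]{dingtoh2026}, has exact gradients and a
\(C^\infty\) objective that is not definable.

\paragraph{Notation.}
We write \(t_{kl}:=t_l-t_k\), and \(\mathbb B(Z,r)\) is an open Euclidean ball.
Scalar functions act on vectors coordinatewise. The letter \(C\) denotes a
constant that may change from line to line.

Section~\ref{sec:prelim} collects the results that we quote.
Section~\ref{sec:energy} proves an approximate energy inequality in the
reparameterized variables. Section~\ref{sec:main} states the main results and
proves the positive one. Section~\ref{sec:counter} constructs the
counterexample, and Section~\ref{sec:conclusion} concludes. The appendix
contains the constructions of test fields.

\section{Preliminaries}\label{sec:prelim}

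Unless stated otherwise, \emph{definable} refers to the polynomially bounded
o-minimal structure generated by the globally subanalytic sets and the real
power functions~\cite{miller1994}. After shrinking the neighborhood of \(X\),
both \(f\) and \(\partial f\) are definable. We use the following facts; see
\cite{dries1998,driesmiller1996,miller1994} for the first two.
\begin{enumerate}[label=(D\arabic*)]
\item Definable choice and \(C^1\) cell decomposition hold, also with
parameters. A definable function of one variable is piecewise \(C^1\) and
monotone, and the number of pieces is bounded in a definable family. A definable
subset of a cell \(Y\) with empty interior in \(Y\) has smaller dimension than
\(Y\). A definable \(C^1\) function on a \(C^1\) cell has finitely many critical
values.

\item If \(g\) is definable and nonzero for small \(s>0\), then \(g(s)\) is
asymptotic to a multiple of a power of \(s\) as \(s\downarrow0\), and
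\(sg'(s)/g(s)\) has a finite limit. Hence, if \(g\) is bounded and definable and
\(\vt\in(0,1)\), there is \(\omega>0\) such that
\begin{equation}\label{eq:hardy}
 s\abs{g'(s)}\le s^\omega,\qquad s\abs{g'(s)}\le s^\omega\abs{g(s)}^\vt
 \qquad\text{for small }s>0.
\end{equation}
The second bound follows from the first, applied to \(\abs g^{1-\vt}\). The
substitution \(s=1/T\) gives the same statements as \(T\to\infty\).

\item If a sequence of members of a definable family of sets converges in the
Painlev\'e--Kuratowski sense, its limit is definable. This is the definability
of Hausdorff limits~\cite{lion2004}, applied after a semialgebraic
homeomorphism onto a ball.

\item For every absolutely continuous curve \(x(\cdot)\) in \(X\) and almost
every \(s\), we have \((f\circ x)'(s)=\ip g{x'(s)}\) for all
\(g\in\partial f(x(s))\)~\cite[Theorem~5.8]{davis2020}.
\end{enumerate}

\begin{theorem}[Lipschitz selection {\cite[Theorem~1.1]{fefferman2018}}]
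\label{thm:FS}
Let \(F\) assign a nonempty compact convex subset of \(\R^n\) to each point of a
metric space. If the restriction of \(F\) to every set of at most \(2^n\) points
has an \(L\)-Lipschitz selection, then \(F\) has a \(C_nL\)-Lipschitz selection,
where \(C_n\) depends only on \(n\).
\end{theorem}

\begin{lemma}[Circuit bound {\cite[Section~4.2.1]{dingtoh2026}}]
\label{lem:circuit}
There is a constant \(\Gamma\) with \(\norm{r_k}_\infty\le\Gamma\) for all \(k\).
\end{lemma}

\begin{proof}
We recall the argument. By \eqref{eq:dual}, \(r_k\) has the same sign pattern as
\(x_k-x_{k+1}\in\ker A\). Suppose \(r_{k,j}\ne0\). Conformal
decomposition~\cite{rockafellar1969} gives a vector \(u\in\ker A\) of minimal
support with \(u_j\ne0\) and \(u_ir_{k,i}\ge0\) for all \(i\). Then
\(\abs{u_j}\abs{r_{k,j}}\le\ip u{r_k}=\ip u{g_k+\xi_k}\). There are finitely many
such \(u\) up to scaling, and \(g_k+\xi_k\) is bounded.
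\end{proof}

\section{Reparameterization and an approximate energy inequality}
\label{sec:energy}

Let \(p\ne2\), and assume that the stepsizes are bounded. The metric-flattening
map of~\cite{dingtoh2026} is the primitive of \(\sqrt{h_p''}\) given by
\[
 S(x):=\frac{x^{1-p/2}}{1-p/2}.
\]
Put \(\cN^\circ:=S(X^\circ)\) and \(P(x):=\Diag(x^{p/2})\). For \(p<2\), the set
\(\cN^\circ\) is bounded. For \(p>2\), it lies in the negative orthant, and
\(S(x)_i\to-\infty\) as \(x_i\downarrow0\). In both cases \(S^{-1}\) is Lipschitz
on \(\cN^\circ\). For \(z=S(x)\in\cN^\circ\), define
\[
 E(z):=f(x),\qquad
 \cD(z):=P(x)\bigl(\partial f(x)+\range(A^\transpose)\bigr).
\]
These objects are definable. Since \(P(x)\) is the Jacobian of \(S^{-1}\), (D4)
shows that every definable curve \(z(\cdot)\) in \(\cN^\circ\) satisfies
\begin{equation}\label{eq:chain}
 (E\circ z)'(s)=\ip v{z'(s)}\quad\text{for all }v\in\cD(z(s)),
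 \text{ for almost every }s.
\end{equation}

\begin{lemma}\label{lem:onestep}
The points \(z_k:=S(x_k)\) satisfy
\begin{equation}\label{eq:recursion}
 z_{k+1}=z_k-\alpha_kv_k+\zeta_k,\qquad v_k\in\cD(z_k),
\end{equation}
with \(\zeta_k=-\alpha_kP(x_k)\xi_k+O(\alpha_k^2)\). Moreover, for some \(L\ge1\),
\begin{equation}\label{eq:onestep}
 \norm{z_{k+1}-z_k}+\abs{E(z_{k+1})-E(z_k)}+\norm{\zeta_k}\le L\alpha_k .
\end{equation}
\end{lemma}

\begin{proof}
At the point \(h_p'(x)\), the first two derivatives of \(S\circ(h_p')^{-1}\) are
\(x^{p/2}\) and \((p/2)x^{3p/2-1}\). They are bounded for bounded \(x\). By
\eqref{eq:dual}, Lemma~\ref{lem:circuit}, and Taylor's formula,
\(z_{k+1}-z_k=-\alpha_kP(x_k)r_k+O(\alpha_k^2)\). Take
\(v_k:=P(x_k)(g_k+A^\transpose\lambda_k)\). The bound \eqref{eq:onestep} follows
because \(E\) is Lipschitz.
\end{proof}

In the rest of this section, a \emph{segment} is any finite sequence in
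\(\cN^\circ\) satisfying \eqref{eq:recursion}, with arbitrary \(\alpha_k>0\) and
\(\zeta_k\). For \(k<l\) and \(c\in(0,1]\), put
\[
 \zeta_{kl}:=\sum_{i=k}^{l-1}\zeta_i,\qquad
 \Delta_c(k,l):=E(z_l)-E(z_k)+c\,\frac{\norm{z_l-z_k}^2}{t_{kl}}.
\]
Along an exact gradient flow, \(\Delta_1\le0\). By the Cauchy--Schwarz
inequality, \(\Delta_c\) is subadditive:
\(\Delta_c(k,l)\le\Delta_c(k,j)+\Delta_c(j,l)\) for \(k<j<l\). We fix
\(c\in(0,1)\) and \(\eps\in(0,1/2)\), and set \(\vt:=1-\eps\), so that
\begin{equation}\label{eq:young-exponent}
 (1+\eps)(1+\vt)/2>1 .
\end{equation}
The \(\vt\)-H\"older seminorm of a vector field \(V\) is denoted by \([V]\).

\subsection{Test fields}

Call a segment \(z_k,\dots,z_l\) of duration \(\tau=t_{kl}\) \emph{\(e\)-regular}
if \(E(z_k)-E(z_l)\le e\) and
\[
 \max\bigl\{\Delta_c(i,j),\ \norm{\zeta_{ij}}^2/t_{ij}\bigr\}
 \le e\,(t_{ij}/\tau)^\eps\qquad(k\le i<j\le l).
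\]

\begin{lemma}\label{lem:young}
An \(e\)-regular segment satisfies
\(\norm{z_l-z_k}+\norm{\zeta_{kl}}\le C\sqrt{e\tau}\). For every field \(V\)
defined at its points,
\[
 \Bigl|\sum_{i=k}^{l-1}\alpha_i\ip{V(z_i)}{v_i}
 +\ip{V(z_k)}{z_l-z_k-\zeta_{kl}}\Bigr|\le C[V](e\tau)^{(1+\vt)/2}.
\]
Here \(C\) depends only on \(c\) and \(\eps\).
\end{lemma}

\begin{proof}
Put \(\tilde z_i:=z_i-\zeta_{ki}\), so that
\(\tilde z_{i+1}-\tilde z_i=-\alpha_iv_i\). Take a partition
\(k=i_0<\dots<i_N=l\). Summing the bound on \(\Delta_c\) over its pieces gives
\[
 c\sum_j\norm{z_{i_{j+1}}-z_{i_j}}^2/t_{i_ji_{j+1}}\le e+eN^{1-\eps}.
\]
The noise increments obey a bound of the same form. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:variation}
 \sum_j\bigl(\norm{z_{i_{j+1}}-z_{i_j}}
 +\norm{\tilde z_{i_{j+1}}-\tilde z_{i_j}}\bigr)
 \le C\sqrt{e\tau}\,N^{(1-\eps)/2}.
\end{equation}
The case \(N=1\) proves the first assertion.

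Now consider the Riemann sum
\(\sum_j\ip{V(z_{i_j})}{\tilde z_{i_{j+1}}-\tilde z_{i_j}}\). Deleting an
interior point \(i_j\) changes it by at most
\([V]\norm{z_{i_j}-z_{i_{j-1}}}^\vt\norm{\tilde z_{i_{j+1}}-\tilde z_{i_j}}\).
By \eqref{eq:variation}, we can choose \(j\) so that both norms are at most
\(C\sqrt{e\tau}\,N^{-(1+\eps)/2}\). Start from the finest partition and delete
points in this way until \(N=1\). By \eqref{eq:young-exponent}, the changes sum
to at most \(C[V](e\tau)^{(1+\vt)/2}\).
\end{proof}

A \emph{rescaling} with center \((\bar z,\bar E)\), length \(\rho>0\), and height
\(e>0\) is the change of variables
\[
 y=(z-\bar z)/\rho,\qquad H=(E-\bar E)/e,
\]
under which \(v\), \(\zeta\), and \(\alpha\) become \(\rho v/e\), \(\zeta/\rho\),
and \(\alpha e/\rho^2\). It preserves \eqref{eq:chain} and \eqref{eq:recursion},
and it divides \(\Delta_c\) by \(e\). Given a sequence of rescalings indexed by
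\(\nu\), let \(G_\nu\subset\R^{n+1}\) be the rescaled graph of \(E\), and let
\(\cD_\nu\) be the rescaled map \(\cD\).

\begin{definition}[Admissible direction]
A vector \((u,w)\in\R^n\times\R\) is admissible at \(Z\in\R^{n+1}\) if, for every
\(\eta>0\), there is \(r>0\) with the following property. For all large \(\nu\),
there is a field \(V_\nu\) on \(\{y:(y,H)\in G_\nu\cap\mathbb B(Z,r)\}\) such that
\([V_\nu]\le C_n\) and
\begin{equation}\label{eq:admissible}
 \norm{V_\nu(y)-u}\le\eta,\qquad
 \abs{\ip{V_\nu(y)}v-w}\le\eta\quad\text{for all }v\in\cD_\nu(y).
\end{equation}
\end{definition}

The next lemma supplies admissible directions. It is proved in
Appendix~\ref{app:fields}.

\begin{lemma}\label{lem:fields}
\begin{enumerate}[label=(\roman*)]
\item Every sequence of rescalings has a subsequence with the following
property. For each uncountable set \(\cZ\subset\R^{n+1}\), there are a definable
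\(C^1\) cell \(Y\) and uncountably many points \(Z\in\cZ\cap Y\) at which every
tangent vector of \(Y\) is admissible.
\item Suppose that the center is \((0,0)\), \(\rho=T_\nu^\kappa\), and
\(e=T_\nu^{-\mu}\), where \(T_\nu\to\infty\) and \(\kappa,\mu\) are fixed. Then
\textnormal{(i)} holds for the full sequence, and \((\kappa y,-\mu H)\) is
admissible at every point \((y,H)\).
\end{enumerate}
\end{lemma}

An admissible direction constrains the limiting velocity, even if that velocity
is not known to be finite.

\begin{lemma}\label{lem:limit-test}
Consider rescaled segments, one for each \(\nu\), whose initial points in
\(G_\nu\) converge to \(Z\). Let \(\delta_j\downarrow0\) and \(\varrho_j\to0\).
Suppose that for each \(j\) there are initial subsegments whose durations,
displacements, and noise sums tend to \(\delta_j\), \(d_j\), and \(0\) as
\(\nu\to\infty\). Suppose also that, for large \(\nu\), these subsegments are
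\(C\delta_j^\eps\)-regular and their points in \(G_\nu\) lie in
\(\mathbb B(Z,\varrho_j)\). If \((u,w)\) is admissible at \(Z\), then
\[
 \ip u{d_j}+w\delta_j=o(\delta_j).
\]
\end{lemma}

\begin{proof}
Fix \(\eta>0\) and take fields \(V_\nu\) as in \eqref{eq:admissible}. Along a
subsequence, their values at the initial points converge to some \(u_\eta\) with
\(\norm{u_\eta-u}\le\eta\). For large \(j\), Lemma~\ref{lem:young} gives
\[
 \abs{\ip{u_\eta}{d_j}+w\delta_j}
 \le\eta\delta_j+C\delta_j^{(1+\eps)(1+\vt)/2}.
\]
The vectors \(u'\) for which \(\ip{u'}{d_j}/\delta_j\) is bounded in \(j\) form a
subspace. It contains every \(u_\eta\), and hence also \(u\). The projections of
\(d_j/\delta_j\) onto this subspace are bounded by some \(M\) independent of
\(\eta\). Thus
\(\limsup_j\abs{\ip u{d_j}/\delta_j+w}\le(1+M)\eta\). Let \(\eta\downarrow0\).
\end{proof}

\subsection{The energy inequality}

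A single subgradient step can increase \(E\) by an amount of order \(\alpha_k\).
The following result shows that these errors barely accumulate.

\begin{proposition}\label{prop:energy}
For every \(L\ge1\), there is a constant \(C\) with the following property. Let
\(a>0\), and let a segment satisfy \eqref{eq:onestep}, \(\alpha_k\le a\), and
\(\norm{\zeta_{kl}}^2\le Lat_{kl}\) for all \(k<l\). Then
\[
 \Delta_c(k,l)\le Ca^{1-\eps}t_{kl}^\eps\qquad\text{for all }k<l.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: rescaling an extremal segment.}
Suppose that the assertion fails. Then there are segments, indexed by \(\nu\) and
each with its own \(a\), on which the maximum \(\Lambda_\nu\) of
\(\Delta_c(k,l)/(a^{1-\eps}t_{kl}^\eps)\) tends to infinity. Shorten each segment
so that the maximum is attained by its endpoints \(0\) and \(N\). Let \(\tau\) be
its duration. By \eqref{eq:onestep}, \(\Delta_c(0,N)\le2L^2\tau\), so
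\(a/\tau\to0\).

Rescale with center \((z_0,E(z_0))\), height
\(e:=\Delta_1(0,N)\ge\Delta_c(0,N)\), and length \(\sqrt{e\tau}\). We obtain
functions \(y_\nu,H_\nu\) on a grid in \([0,1]\) whose mesh tends to zero. They
vanish at \(0\), and for grid times \(s<t\),
\begin{equation}\label{eq:normalized}
 H_\nu(t)-H_\nu(s)+c\,\frac{\norm{y_\nu(t)-y_\nu(s)}^2}{t-s}\le(t-s)^\eps,
 \qquad H_\nu(1)+\norm{y_\nu(1)}^2=1 .
\end{equation}
We have \(\norm{\zeta_{kl}}^2\le\min\{L^2t_{kl}^2,Lat_{kl}\}
\le L^2a^{1-\eps}t_{kl}^{1+\eps}\). Hence the squared norm of the rescaled noise
sum over \([s,t]\) is at most \((L^2/\Lambda_\nu)(t-s)^{1+\eps}\).

Since \(H_\nu(1)+c\norm{y_\nu(1)}^2>0\), we have
\((1-c)\norm{y_\nu(1)}^2<1\). So \(H_\nu(1)\) is bounded, and
\eqref{eq:normalized} gives \(H_\nu(1)-1\le H_\nu\le1\). It follows that
\(\norm{y_\nu(t)-y_\nu(s)}\le C\sqrt{t-s}\). Pass to a subsequence for which
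Lemma~\ref{lem:fields}(i) holds and the linear interpolants of \(y_\nu\) converge
uniformly to a function \(y\). Put \(\bar y:=y(1)\).

\medskip
\noindent\emph{Step 2: last passage times.}
Define
\[
 \Psi_\nu(t):=H_\nu(t)+2\ip{\bar y}{y_\nu(t)}-(\norm{\bar y}^2+\tfrac12)t .
\]
Then \(\Psi_\nu(0)=0\), \(\Psi_\nu(1)\to1/2\), and
\(\Psi_\nu(t)-\Psi_\nu(s)\le C(t-s)^\eps\) for \(s<t\). For
\(\lambda\in(0,1/2)\), let \(s_\nu(\lambda)\) be the last grid time at which
\(\Psi_\nu\le\lambda\). Then \(\Psi_\nu(s_\nu(\lambda))\to\lambda\). By Helly's
selection theorem, we may assume that \(s_\nu(\lambda)\to s(\lambda)\) for every
\(\lambda\). The upper bound on the increments of \(\Psi_\nu\) makes \(s(\cdot)\)
strictly increasing.

The points \((y_\nu,H_\nu)(s_\nu(\lambda))\) now converge to a point
\(Z(\lambda)=(y_\lambda,H_\lambda)\), and
\begin{equation}\label{eq:level}
 H_\lambda+2\ip{\bar y}{y_\lambda}
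 =\lambda+(\norm{\bar y}^2+\tfrac12)s(\lambda).
\end{equation}
In particular, \(Z(\cdot)\) is injective. For every grid time
\(t>s:=s_\nu(\lambda)\) we have \(\Psi_\nu(t)\ge\Psi_\nu(s)\), and therefore
\begin{equation}\label{eq:two-sided}
 -C\sqrt{t-s}\le H_\nu(t)-H_\nu(s)\le(t-s)^\eps .
\end{equation}

\medskip
\noindent\emph{Step 3: testing a secant direction.}
Apply Lemma~\ref{lem:fields}(i) to the image of \(Z(\cdot)\). We obtain a cell
\(Y\) and an uncountable set \(J\) of levels such that, for \(\lambda\in J\), the
point \(Z(\lambda)\) lies in \(Y\) and all tangent vectors there are admissible.
All but countably many points of \(J\) are continuity points of \(s(\cdot)\) and
are limits of strictly decreasing sequences in \(J\). Choose such a point
\(\lambda\) and such a sequence \(\lambda_j\). Then
\(\delta_j:=s(\lambda_j)-s(\lambda)\downarrow0\), and
\(Z(\lambda_j)\to Z(\lambda)\) by \eqref{eq:two-sided}. Along a subsequence,
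\[
 Z(\lambda_j)-Z(\lambda)=\rho_j\bigl((u,w)+o(1)\bigr),\qquad\rho_j>0,
\]
where \((u,w)\) is a unit tangent vector of \(Y\) at \(Z(\lambda)\).

By \eqref{eq:normalized}, \eqref{eq:two-sided}, and the noise bound,
Lemma~\ref{lem:limit-test} applies to the subsegments from \(s_\nu(\lambda)\) to
\(s_\nu(\lambda_j)\). It gives
\(\ip u{y_{\lambda_j}-y_\lambda}+w\delta_j=o(\delta_j)\). This is impossible if
\(u=0\), since then \(\abs w=1\). Hence \(u\ne0\) and
\(\rho_j/\delta_j\to m:=-w/\norm u^2\). By \eqref{eq:level},
\[
 \frac{\lambda_j-\lambda}{\delta_j}\longrightarrow
 mw+2m\ip{\bar y}u-\norm{\bar y}^2-\frac12
 =-\norm{mu-\bar y}^2-\frac12<0 .
\]
This contradicts \(\lambda_j>\lambda\).
\end{proof}

\section{Reparameterized self-similarity and KKT stationarity}\label{sec:main}

\subsection{Main results}

\begin{theorem}[KKT stationarity above the threshold]\label{thm:main}
Let \(X\) be compact with \(X^\circ\ne\varnothing\), and let \(f\) be locally
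Lipschitz and subanalytic near \(X\). Run \eqref{eq:smd} from
\(x_0\in X^\circ\) with the kernel \(h_p\), a bounded martingale noise, and
deterministic stepsizes satisfying \(\sum_k\alpha_k=\infty\) and
\(\alpha_k=O(k^{-\gamma})\) for some \(\gamma>\gamma_p\). The following hold
almost surely.
\begin{enumerate}[label=(\roman*)]
\item If \(p>2\), the run is essentially KKT. Moreover,
\(f(x_k)=f(x_\star)+O(t_k^{-1/(p-1)})\) for some \(x_\star\in\cK\).
\item If \(1\le p<2\), the sequence \(x_k\) converges to a point of \(\cK\).
\end{enumerate}
\end{theorem}

For the converse, we identify the cube \([0,1]^8\) with the polytope
\(\{(x,x')\in\R_+^{16}:x+x'=\1\}\).

\begin{theorem}[No KKT accumulation point]\label{thm:counter}
Let \(p\ge1\) and \(0<\gamma\le\gamma_p\). There are a cubic polynomial \(f\) on
\([0,1]^8\), an interior initial point, a bounded martingale noise, and an integer
\(k_0\ge1\) such that, for \(\alpha_k=(k+k_0)^{-\gamma}\), no run of
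\eqref{eq:smd} has an accumulation point in \(\cK\).

If \(0<\gamma\le1/3\), the same holds with \(h_p\) replaced by any \(C^2\)
Legendre function \(h\) on \((0,\infty)\) that has \(h''>0\) and is definable in
some o-minimal structure.
\end{theorem}

Call a pair \((p,\gamma)\in[1,\infty)\times(0,1]\) \emph{safe} if, for the
stepsizes \((k+k_0)^{-\gamma}\) with any \(k_0\ge1\), almost every run is
essentially KKT for every problem, initial point, and noise allowed in
Theorem~\ref{thm:main}. The two theorems give the following classification.

\begin{corollary}\label{cor:sharp}
For \(p\ne2\), the pair \((p,\gamma)\) is safe if and only if
\(\gamma>\gamma_p\). For every \(p\ge1\), the pair \((p,1/2)\) is safe if and
only if \(p>2\).
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the objective gap. For \(p>2\), we then identify the large-scale
motion of \(z_k\), and we show that most short time windows have the same
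velocity. The sign of this velocity yields the KKT inequalities.

\subsubsection{Estimates on dyadic time blocks}

We may assume \(\gamma<1\). If \(p>2\), put
\[
 \mu:=\frac1{p-1},\qquad\kappa:=\frac{1-\mu}2>0 .
\]
The condition \(\gamma>\gamma_p\) then reads
\(\gamma/(1-\gamma)>(1+\mu)/2=1-\kappa\). By \eqref{eq:dual} and
Lemma~\ref{lem:circuit}, \(\norm{\nabla\phi(x_k)}_\infty\le C+\Gamma t_k\).
Therefore, for large \(k\),
\begin{equation}\label{eq:depth}
 x_{k,i}\ge t_k^{-\mu}/C,\qquad
 x_{k,i}^{-p/2}\le Ct_k^{1-\kappa},\qquad
 \norm{z_k}\le Ct_k^\kappa\qquad(p>2).
\end{equation}
If \(p<2\), choose \(\mu\in(1,3/2)\) with \(\mu<\gamma/(1-\gamma)\). In both cases
we can fix \(\beta<\gamma/(1-\gamma)\) and \(\eps\in(0,1/2)\) such that
\begin{equation}\label{eq:parameters}
 \beta(1-2\eps)>\max\{\mu,(1+\mu)/2\}+\eps .
\end{equation}

Let \(M_{kl}\) denote either \(\sum_{i=k}^{l-1}\alpha_i\xi_i\) or
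\(\sum_{i=k}^{l-1}\alpha_iP(x_i)\xi_i\). Suppose \(2^j\le k<l\le2^{j+1}\). Then
\(\sum_{i=k}^{l-1}\alpha_i^2\le C2^{-j\gamma}t_{kl}\). By the Azuma--Hoeffding
inequality, the event \(\norm{M_{kl}}^2>Cj2^{-j\gamma}t_{kl}\) has probability
\(O(8^{-j})\) if \(C\) is large. There are at most \(4^j\) such pairs, so almost
surely only finitely many of these events occur. Split a general sum at the
powers of two, and use \(t_k=O(k^{1-\gamma})\). We find that, almost surely,
\begin{equation}\label{eq:martingale}
 \norm{M_{kl}}^2\le t_k^{-\beta}t_{kl},\qquad\alpha_k\le t_k^{-\beta}
 \qquad\text{for all large }k\text{ and all }l>k .
\end{equation}
From now on we fix a run satisfying \eqref{eq:martingale}. Constants may depend
on this run.

Let \(k_j\) be the first index with \(t_k\ge2^j\). The \(j\)th \emph{block}
consists of the indices \(k_j,\dots,k_{j+1}\). On this block we write \(T:=2^j\)
and \(a:=T^{-\beta}\). Its duration is \(T+o(1)\).

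\begin{lemma}\label{lem:block}
Fix \(c\in(0,1)\). For large \(T\), all indices \(k<l\) of the block, and
\(\tau:=t_{kl}\),
\begin{equation}\label{eq:block}
 \max\Bigl\{\Delta_c(k,l),\frac{\norm{\zeta_{kl}}^2}\tau\Bigr\}
 \le Ca^{1-2\eps}\max\{(a\tau)^\eps,a\tau\}
 \le o(T^{-\mu})\Bigl(\frac\tau T\Bigr)^\eps .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:onestep} and \eqref{eq:martingale} give
\(\norm{\zeta_{kl}}\le C\min\{\tau,\sqrt{a\tau}\}+Ca\tau\). This proves the first
bound for the noise. If \(a\tau\le1\), it also verifies the hypothesis of
Proposition~\ref{prop:energy}, which gives
\(\Delta_c(k,l)\le Ca^{1-\eps}\tau^\eps\). If \(a\tau>1\), divide the segment into
\(O(a\tau)\) pieces of duration at most \(1/a\) and use subadditivity. The last
inequality in \eqref{eq:block} holds because \eqref{eq:parameters} makes both
\(a^{1-\eps}T^\eps\) and \(a^{2-2\eps}T\) of order \(o(T^{-\mu})\).
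\end{proof}

Summing \eqref{eq:block} over the blocks gives
\begin{equation}\label{eq:almost-monotone}
 \sup_{l>k}E(z_l)\le E(z_k)+o(t_k^{-\mu}).
\end{equation}
Since \(E\) is bounded, \(E(z_k)\) converges. We subtract a constant from \(f\) so
that the limit is zero. Then \(E(z_k)\ge-o(t_k^{-\mu})\).

\subsubsection{Decay of the objective gap}

The following lemma replaces the Kurdyka--\L{}ojasiewicz inequality. It is proved
in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
There are \(C_0,d_0>0\) with the following property. For \(0<d<d_0\), \(\rho\ge1\),
and \(\ell:=C_0\rho\), the set
\(\{z\in\cN^\circ:\norm z\le\rho,\ d\le E(z)\le8d\}\) carries a field \(V\) with
\[
 \norm{V(z)}\le\ell,\qquad[V]\le C_n\ell^{1-\vt},\qquad
 \ip{V(z)}v\ge d/2\quad\text{for all }v\in\cD(z).
\]
If \(p<2\), one can instead take \(\ell=d^\omega\) for some \(\omega\in(0,1/2)\).
\end{lemma}

When \(p<2\), we now decrease \(\mu>1\), if necessary, so that
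\(\mu\le1/(1-2\omega)\). The preceding estimates remain valid.

\begin{proposition}\label{prop:decay}
We have \(\abs{E(z_k)}=O(t_k^{-\mu})\).
\end{proposition}

\begin{proof}
Put \(E_j:=E(z_{k_j})\), and let \(j\) be large. Suppose that
\(d:=E_j/4\ge T^{-\mu}\) and \(E_{j+1}\ge E_j/3\). By \eqref{eq:block}, the block
is \(8d\)-regular and its values of \(E\) lie in \([d,8d]\). Apply
Lemma~\ref{lem:young} to the field of Lemma~\ref{lem:band}. This gives
\[
 dT\le C\ell\sqrt{dT}+C\ell^{1-\vt}(dT)^{(1+\vt)/2}.
\]
Since \(\vt<1\), it follows that \(dT\le C\ell^2\). For \(p>2\), we can take
\(\ell\le CT^\kappa\) by \eqref{eq:depth}. For \(p<2\), we take \(\ell=d^\omega\).
In both cases \(d\le CT^{-\mu}\).

Together with \eqref{eq:almost-monotone}, this shows that
\(E_{j+1}\le\max\{E_j/3,\,C2^{-j\mu}\}\) for all large \(j\). Since \(2^\mu<3\),
we get \(E_j\le C2^{-j\mu}\). Now use \eqref{eq:almost-monotone} within each
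block.
\end{proof}

\subsubsection{A KKT certificate and the case \texorpdfstring{\(p<2\)}{p<2}}

For a window of indices \(k,\dots,l\), define
\[
 \bar r:=\frac{\nabla\phi(x_k)-\nabla\phi(x_l)}{t_{kl}}
 =\frac1{t_{kl}}\sum_{i=k}^{l-1}\alpha_ir_i .
\]

\begin{lemma}\label{lem:certificate}
Consider a sequence of windows with \(k\to\infty\), \(t_{kl}\ge1\), and
\(\max_{k\le i\le l}\norm{x_i-x_\star}\to0\). Suppose that
\(\liminf\bar r_i\ge0\) for every \(i\), and that \(\bar r_i\to0\) whenever
\(x_{\star,i}>0\). Then \(x_\star\in\cK\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:circuit}, we may assume \(\bar r\to r\). The weighted averages
of the noise tend to zero by \eqref{eq:martingale}. The map \(\partial f\) is upper
semicontinuous with compact convex values, so the weighted averages of the
subgradients accumulate only in \(\partial f(x_\star)\). Hence
\(r\in\partial f(x_\star)+\range(A^\transpose)\). By assumption, \(r\ge0\) and
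\(r_ix_{\star,i}=0\) for all \(i\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:block} and Proposition~\ref{prop:decay}, the points \(z_k\) of a
block form a set of diameter \(O(T^{(1-\mu)/2})\). These diameters are summable
because \(\mu>1\). Thus \(z_k\) converges, and \(x_k\to x_\star\) for some
\(x_\star\in X\). For each \(k\), choose \(l\) with
\(t_{kl}\ge k(1+\norm{\nabla\phi(x_k)})\). The numbers \(h_p'(x_{l,i})\) are
bounded above, and they are bounded if \(x_{\star,i}>0\).
Lemma~\ref{lem:certificate} therefore applies.
\end{proof}

\subsubsection{Self-similar limits for \texorpdfstring{\(p>2\)}{p>2}}

Let \(p>2\). Rescale the \(j\)th block with center \((0,0)\), length
\(T^\kappa\), and height \(T^{-\mu}\). Since \(2\kappa+\mu=1\), time is divided by
\(T\). Up to an affine change of time that tends to the identity, we obtain
piecewise constant functions \(y_j,H_j\) on \([1,2]\). Their values at \(1\) and
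\(2\) correspond to the indices \(k_j\) and \(k_{j+1}\).

These functions are uniformly bounded, by \eqref{eq:depth} and
Proposition~\ref{prop:decay}. By \eqref{eq:block}, the \(y_j\) are uniformly
\(1/2\)-H\"older on their grids, and \(H_j\) is within \(o(1)\) of its running
minimum. By the Arzel\`a--Ascoli and Helly theorems, every sequence of blocks has a
subsequence along which \(y_j\to y\) uniformly and \(H_j\to H\) pointwise. We call
\((y,H)\) a \emph{block limit}.

\begin{proposition}\label{prop:selfsimilar}
Every block limit satisfies
\begin{equation}\label{eq:selfsimilar}
 y(s)=s^\kappa y(1),\qquad
 H(1)-H(s)=\int_1^s\norm{y'(t)}^2\dd t\qquad(1\le s\le2).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a monotonicity formula.}
Pass to the limit in \eqref{eq:block} and then let \(c\uparrow1\). We get
\[
 \norm{y(t)-y(s)}^2/(t-s)\le H(s)-H(t)\qquad(1\le s<t\le2).
\]
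Summing over partitions shows that \(y\) is absolutely continuous with
\(y'\in L^2\), and that
\[
 Q(s):=H(1)-H(s)-\int_1^s\norm{y'(t)}^2\dd t
\]
is nondecreasing.

Let \(s\in(1,2)\) be a point at which \(y\) and \(H\) are differentiable. By
\eqref{eq:block}, Lemma~\ref{lem:limit-test} applies to the time intervals
\([s,s+\delta]\) as \(\delta\downarrow0\). The direction
\((\kappa y(s),-\mu H(s))\) is admissible by Lemma~\ref{lem:fields}(ii). Hence
\begin{equation}\label{eq:virial}
 \kappa\ip{y(s)}{y'(s)}=\mu H(s)\qquad\text{for almost every }s.
\end{equation}
Set \(W(s):=s^\mu H(s)+\frac\kappa2s^{-2\kappa}\norm{y(s)}^2\). Integrating by
parts, and using \eqref{eq:virial} and \(\mu-1=-2\kappa\), we obtain
\begin{equation}\label{eq:monotonicity}
 W(2)-W(1)=-\int_1^2s^\mu\dd Q(s)
 -\int_1^2s^\mu\Bigl\|y'(s)-\frac{\kappa y(s)}s\Bigr\|^2\dd s .
\end{equation}
Thus \(W(2)\le W(1)\), and equality implies \eqref{eq:selfsimilar}.

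\medskip
\noindent\emph{Step 2: convergence of the monotone quantity.}
Let \(\Phi(y,H):=H+\frac\kappa2\norm y^2\) and \(W_j:=\Phi(y_j(1),H_j(1))\). The
sequence \(W_j\) is bounded. Along a subsequence that defines a block limit,
\(W_j\to W(1)\) and \(W_{j+1}\to W(2)\). It therefore suffices to prove that
\(W_j\) converges.

Suppose instead that the interval \(J:=(\liminf W_j,\limsup W_j)\) is nonempty.
For each \(\lambda\in J\), there are infinitely many \(j\) with
\(W_j\le\lambda<W_{j+1}\). Choose a block limit along these indices. By
\eqref{eq:monotonicity}, it has \(W(1)=W(2)=\lambda\) and satisfies
\eqref{eq:selfsimilar}. Let \(Z_\lambda:=(y(1),H(1))\), so that
\(\Phi(Z_\lambda)=\lambda\).

By Lemma~\ref{lem:fields}(ii), there is a \(C^1\) cell \(Y\) that contains
uncountably many \(Z_\lambda\) at which all its tangent vectors are admissible.
Fix such a point and a tangent vector \((u,w)\). The corresponding block limit is
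smooth, so Lemma~\ref{lem:limit-test} applies to the intervals \([1,1+\delta]\).
It gives \(\kappa\ip u{y(1)}+w=0\). This says that \(Z_\lambda\) is a critical
point of \(\Phi|_Y\). Hence \(\Phi|_Y\) has uncountably many critical values,
contrary to (D1).
\end{proof}

\subsubsection{From self-similarity to KKT stationarity}

The second identity in \eqref{eq:selfsimilar} says that the large-scale motion
accounts for the entire decrease of the objective. No energy is left for
oscillations of comparable speed on the shorter windows used below.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to show that the weighted average of \(\dist(x_k,\cK)\) over the
\(j\)th block tends to zero. By compactness, we may work along a subsequence with a
block limit \((y,H)\).

Divide the block into windows whose durations lie between
\(\tau_0:=T^{1-\kappa-\eps}\) and \(3\tau_0\). Their number is of order
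\(T^{\kappa+\eps}\). By \eqref{eq:parameters}, \(a\tau_0\to0\), so
\eqref{eq:block} gives \(\Delta_c\le Ca^{1-2\eps}\) inside each window. Again by
\eqref{eq:parameters}, the sum of these errors over the windows is
\begin{equation}\label{eq:window-error}
 O(T^{\kappa+\eps}a^{1-2\eps})=o(T^{2\kappa-1})=o(T^{-\mu}).
\end{equation}

Let \(\hat y_j\) be the linear interpolant of \(y_j\) at the window endpoints.
Then \(\hat y_j\to y\) uniformly. By \eqref{eq:window-error} and
\eqref{eq:selfsimilar}, for every \(c<1\),
\[
 c\limsup_j\int_1^2\norm{\hat y_j'}^2\le H(1)-H(2)=\int_1^2\norm{y'}^2 .
\]
Thus \(\hat y_j'\to y'\) weakly in \(L^2\), with convergence of the norms, and so
the convergence is strong. The limit \(y'(s)=\kappa y(s)/s\) is bounded, and its
coordinates are nonpositive because \(\cN^\circ\) lies in the negative orthant.
Consequently, there are \(\eta_j\to0\) such that, apart from windows of total
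duration \(o(T)\), every window \(k,\dots,l\) satisfies
\begin{equation}\label{eq:velocity}
 -CT^{\kappa-1}\le\frac{z_{l,i}-z_{k,i}}{t_{kl}}\le\eta_jT^{\kappa-1}
 \qquad(1\le i\le n).
\end{equation}

Next, the bounds on \(\Delta_{1/2}(k,i)\) and \(\Delta_{1/2}(i,l)\) give
\[
 \max_{k\le i\le l}\norm{z_i-z_k}^2
 \le6\tau_0\bigl(E(z_k)-E(z_l)+Ca^{1-2\eps}\bigr).
\]
The average of the right-hand side over the windows is
\(O(\tau_0^2T^{-1-\mu})=O(T^{-2\eps})\). After discarding further windows of total
duration \(o(T)\), the remaining windows therefore have diameters that tend to
zero uniformly. This also holds in the original variables, since \(S^{-1}\) is
Lipschitz.

Take any sequence of remaining windows, with \(j\to\infty\), along which the
iterates converge to a point \(x_\star\). By Cauchy's mean value theorem,
\[
 \bar r_i=-\hat x_i^{-p/2}\,\frac{z_{l,i}-z_{k,i}}{t_{kl}}
\]
for some \(\hat x_i\) between \(x_{k,i}\) and \(x_{l,i}\). By \eqref{eq:depth},
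\(\hat x_i^{-p/2}\le CT^{1-\kappa}\), so \eqref{eq:velocity} gives
\(\bar r_i\ge-C\eta_j\). If \(x_{\star,i}>0\), then \(\hat x_i^{-p/2}\) is bounded
and \(\bar r_i\to0\). Lemma~\ref{lem:certificate} shows that \(x_\star\in\cK\).

Since \(X\) is compact, \(\dist(x_k,\cK)\to0\) uniformly on the remaining windows.
The discarded windows contribute \(o(1)\) to the block average. This proves
\eqref{eq:essential}. In particular, some accumulation point \(x_\star\) belongs to
the closed set \(\cK\). The rate for \(f(x_k)-f(x_\star)\) is
Proposition~\ref{prop:decay}.
\end{proof}

\section{Failure at and below the threshold}\label{sec:counter}

We now prove Theorem~\ref{thm:counter}. Noise in four auxiliary coordinates steers
an interior coordinate among three positions. Three other coordinates tend to
zero because their partial derivatives are positive on average. At every point,
however, one of these derivatives is negative.

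\subsection{The construction}

Let \(\psi:\R\to(0,1)\) be the inverse of \(x\mapsto h'(x)-h'(1-x)\). Then
\(\psi(0)=1/2\) and \(\psi'>0\). Let the objective and the noise involve only the
first component of \((x,x')\). Eliminating the multiplier in \eqref{eq:dual} gives
\begin{equation}\label{eq:cube}
 \psi^{-1}(x_{k+1})=\psi^{-1}(x_k)-\alpha_k\bigl(\nabla f(x_k)+\xi_k\bigr).
\end{equation}
In each case of the theorem, there is \(\sigma\in[1,2]\) such that
\begin{equation}\label{eq:tail}
 \psi'(y)\le C\abs y^{-\sigma}\quad(y\le-1),\qquad
 2\gamma\le\sigma(1-\gamma).
\end{equation}
Indeed, for \(h_p\) we have \(\psi'\le\psi^p\), and we can take \(\sigma=2\) if
\(p\le2\) and \(\sigma=p/(p-1)\) if \(p>2\). For a general definable \(h\), the
function \(\psi'\) is integrable and is monotone near \(-\infty\), so we can take
\(\sigma=1\).

It is convenient to index the iterates by \(k\ge k_0\) and to use
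\(\alpha_k:=\bar\alpha k^{-\gamma}\) and \(t_k:=\sum_{i=1}^{k-1}\alpha_i\). The
constant \(\bar\alpha\) can afterwards be absorbed into \(f\) and the noise. Since
\(t_k\ge k\alpha_k/2\) for \(k\ge2\), \eqref{eq:tail} gives \(\gamma\le1/2\) and
\begin{equation}\label{eq:amplitude}
 \alpha_kt_k\ge\bar\alpha^2/2,\qquad
 \alpha_k^2t_k^\sigma\ge\bar\alpha^{2+\sigma}/4 .
\end{equation}

Write a point of the cube as \((\theta,\frac12\1+u,\frac12\1+v,q)\), with
\(u,v\in\R^2\) and \(q\in\R^3\), and put \(s:=8\theta-4\). Let
\[
 \pi(s):=\bigl(\tfrac12s(s-1),\ 1-s^2,\ \tfrac12s(s+1)\bigr)
\]
be the vector of Lagrange polynomials for the nodes \(\bar s_1=-1\),
\(\bar s_2=0\), \(\bar s_3=1\). For all \(s\), we have \(\sum_i\pi_i(s)=1\) and
\(\min_i\pi_i(s)\le0\). Define
\begin{equation}\label{eq:cubic}
 f:=\theta\norm u^2+(1-\theta)\norm v^2
 +\sum_{i=1}^3q_i\bigl(\pi_i(s)-\tfrac16\bigr).
\end{equation}
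At every point, \(\partial f/\partial q_i\le-1/6\) for some \(i\). Hence no point
with \(q=0\) is a KKT point, and it suffices to arrange that \(q_k\to0\).

Let \(\Theta,U,V,Y\) be the images under \(\psi^{-1}\) of the four groups of
coordinates. Start from \(\Theta=0\), \(U=V=0\), and \(Y=-t_{k_0}\1/6\). Put
\(D_k:=Y_k+t_k\1/6\). There will be no noise in \(\theta\) or \(q\). Thus the
entries of \(D_k\) sum to zero, and
\begin{align}
 D_{k+1}&=D_k-\alpha_k\bigl(\pi(s_k)-\tfrac13\1\bigr),\label{eq:D}\\
 \Theta_{k+1}&=\Theta_k-\alpha_k\bigl(\norm{u_k}^2-\norm{v_k}^2+F_k\bigr),
 \qquad F_k:=8\sum_iq_{k,i}\pi_i'(s_k).\label{eq:Theta}
\end{align}

Fix \(K\ge1\). Divide the indices into consecutive epochs, each of which ends as
soon as the sum of \(\alpha_k^2\) over it reaches \(K\). At the start of an epoch,
choose \(i\) maximizing \(D_{k,i}\), and call \(\bar s_i\) the target. At step
\(k\), the pair \(U\) is \emph{active} if \(s_k\) exceeds the target; otherwise
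\(V\) is active. Let
\[
 \widetilde U_k:=U_k-2\alpha_k\theta_ku_k,\qquad
 \widetilde V_k:=V_k-2\alpha_k(1-\theta_k)v_k
\]
be the noiseless updates. The noise is supported on the active pair. It equals an
independent uniform sign times a unit vector orthogonal to the noiseless update of
that pair. This is a bounded martingale noise. If \(U\) is active, then for either
sign
\begin{equation}\label{eq:pythagoras}
 \norm{U_{k+1}}^2=\norm{\widetilde U_k}^2+\alpha_k^2,\qquad
 V_{k+1}=\widetilde V_k,
\end{equation}
and symmetrically if \(V\) is active.

\subsection{Proof of Theorem~\ref{thm:counter}}

We choose \(K\), then \(\bar\alpha\), and then \(k_0\) sufficiently large. The
constants \(C,C_1,c_0,c_1\) below depend only on \(h\). We prove by induction that,
on every run,
\begin{equation}\label{eq:invariant}
 \abs{s_k}\le2,\qquad
 \max\{\norm{U_k}^2,\norm{V_k}^2\}\le C_1\alpha_k,\qquad
 \norm{D_k}\le30K/\alpha_k .
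\end{equation}
Each estimate for a new iterate uses \eqref{eq:invariant} only at earlier indices.

\medskip
\noindent\emph{The auxiliary coordinates.}
Under \eqref{eq:invariant}, \(\theta_k\in[1/4,3/4]\). Each entry of \(u_k\) is a
positive multiple of the corresponding entry of \(U_k\), with a factor bounded
above and away from zero. For small \(\alpha_k\), it follows that
\begin{equation}\label{eq:contraction}
 c_1\alpha_k\norm{U_k}^2\le\norm{U_k}^2-\norm{\widetilde U_k}^2
 \le C\alpha_k\norm{u_k}^2,
\end{equation}
and the same holds for \(V\). Thus
\(\norm{U_{k+1}}^2\le(1-c_1\alpha_k)\norm{U_k}^2+\alpha_k^2\). Since
\(\alpha_k-\alpha_{k+1}=o(\alpha_k^2)\), the second bound in \eqref{eq:invariant}
propagates with \(C_1:=2/c_1\).

Suppose that \(U\) is active at the steps \(k,\dots,l-1\). Summing
\eqref{eq:pythagoras} and using \eqref{eq:contraction}, we obtain \(c_0>0\) such
that
\begin{equation}\label{eq:force}
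 \sum_{i=k}^{l-1}\alpha_i\norm{u_i}^2\ge2c_0\sum_{i=k}^{l-1}\alpha_i^2-C\alpha_k,
 \qquad\sum_{i=k}^{l-1}\alpha_i\norm{v_i}^2\le C\alpha_k .
\end{equation}

\medskip
\noindent\emph{The force from the boundary coordinates.}
If \(\bar\alpha\) is large, \eqref{eq:amplitude} and \eqref{eq:invariant} give
\(\norm{D_k}\le t_k/12\). Hence
\begin{equation}\label{eq:Y}
 Y_{k,i}\le-t_k/12\qquad(i=1,2,3).
\end{equation}
Since \(\sum_i\pi_i'=0\), we may replace \(q_{k,i}\) by
\(\psi(Y_{k,i})-\psi(-t_k/6)\) in the definition of \(F_k\). By \eqref{eq:tail} and
\eqref{eq:amplitude},
\[
 \abs{F_k}\le Ct_k^{-\sigma}\norm{D_k}
 \le\frac{CK}{\alpha_k^2t_k^\sigma}\,\alpha_k\le c_0\alpha_k,
\]
provided \(\bar\alpha\) is large. This is the only estimate in which the steepness
of the kernel enters.

\medskip
\noindent\emph{Reaching the target.}
By \eqref{eq:Theta} and \eqref{eq:force}, on any stretch of steps where \(U\) is
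active,
\[
 \Theta_l-\Theta_k\le-c_0\sum_{i=k}^{l-1}\alpha_i^2+C\alpha_k .
\]
The same bound holds for \(\Theta_k-\Theta_l\) where \(V\) is active. A single step
changes \(\Theta\) by \(O(\alpha_k^2)\). Consider an epoch that starts at index
\(k\) with \(\abs{s_k}\le3/2\). These bounds show that \(s\) moves away from the
target by at most \(C\alpha_k\), and that it reaches or crosses the target before
\(\sum\alpha_i^2\) exceeds a constant \(C\). It then stays within \(C\alpha_k\) of
the target until the epoch ends. For \(K>C\) and large \(k_0\), we conclude that
\(\abs s\le2\) throughout the epoch and that \(\abs s\le3/2\) at the start of the
next one.

We have \(\sum_{i=k}^{2k-1}\alpha_i^2\ge\bar\alpha^2/2>K\) for large
\(\bar\alpha\). So the stepsizes vary by a factor of at most two within an epoch,
and the approach to the target takes a fraction at most \(C/K\) of its duration.
Let \(\bar s_i\) be the target. For large \(K\) and \(k_0\), the weighted average of
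\(\pi(s)\) over the epoch is therefore within \(1/5\) of the unit vector
\(\pi(\bar s_i)\).

\medskip
\noindent\emph{Balancing the dual variables.}
Let an epoch have duration \(\tau\), and let \(D\) and \(D^+\) be the values of
\(D_k\) at its start and end. The largest entry of a zero-sum vector in \(\R^3\) is
at least \(1/\sqrt6\) times its norm. By the choice of the target and \eqref{eq:D},
\[
 \norm{D^+}^2\le\norm D^2-2\tau\bigl(\tfrac1{\sqrt6}-\tfrac15\bigr)\norm D+2\tau^2
 \le\norm D^2-\tfrac25\tau\norm D+2\tau^2 .
\]
Hence \(\norm{D^+}\le\max\{\norm D,7\tau\}\). At index \(k\), every completed epoch,
as well as the elapsed part of the current one, has duration at most
\(2K/\alpha_k\). Also \(\norm{\pi(s)-\frac13\1}\le5\) for \(\abs s\le2\). Thus
\(\norm{D_k}\le(14+10)K/\alpha_k\), which closes the induction.

It follows that \eqref{eq:Y} holds for all \(k\). Therefore \(q_k\to0\) on every
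run, and no accumulation point is a KKT point.\qed

\section{Conclusion}\label{sec:conclusion}

For Lipschitz subanalytic objectives on polytopes, bounded martingale noise, and
power kernels with \(p\ne2\), we have determined the polynomial stepsizes for which
stochastic mirror descent is always essentially KKT. For \(p<2\), the threshold is
the one for sequence convergence. For \(p>2\), it is strictly smaller, and the
classical stepsizes \(k^{-1/2}\) lie above it. It remains open whether, for \(p>2\)
and \(\gamma>\gamma_p\), every accumulation point is a KKT point. The logarithmic
barrier with \(\gamma>1/2\) is also not covered, since the exponent \(\kappa\)
vanishes there and the monotonicity formula degenerates.

\appendix

\section{Proof of Lemma~\ref{lem:fields}}\label{app:fields}

Let \(N:=2^n\), \(W=(u,w)\in\R^{n+1}\), and \(\eta>0\). Call an \(N\)-tuple of
points \(Z_i=(y_i,H_i)\in G_\nu\) \emph{bad} if there are no vectors
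\(V_1,\dots,V_N\) with
\begin{equation}\label{eq:tuple}
 \norm{V_i-u}\le\eta,\qquad
 \abs{\ip{V_i}v-w}\le\eta\ \ (v\in\cD_\nu(y_i)),\qquad
 \norm{V_i-V_j}\le\norm{y_i-y_j}^\vt .
\end{equation}
The sets \(\cB_\nu(W,\eta)\) of bad tuples belong to a single definable family. By a
diagonal argument, pass to a subsequence along which they converge in the
Painlev\'e--Kuratowski sense for all rational \((W,\eta)\). Let \(B(W,\eta)\) be the
set of points \(Z\) such that \((Z,\dots,Z)\) lies in the limit. It is definable by
(D3).

If \(Z\notin B(W,\eta)\), then some ball around \(Z\) contains no bad tuple for large
\(\nu\). The first two conditions in \eqref{eq:tuple} define a compact convex set.
Theorem~\ref{thm:FS}, applied with the metric \(\norm{y-y'}^\vt\), then gives fields
on this ball that satisfy \eqref{eq:admissible} and \([V_\nu]\le C_n\).

\medskip
\noindent\emph{Claim.} The set \(B(W,\eta)\) contains no definable \(C^1\) arc
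\(Z:[0,s_0]\to\R^{n+1}\), \(s_0>0\), with \(\norm{Z'(s)-W}\le\eta/2\) for all \(s\).

Suppose that such an arc exists. The distance from \((Z(s),\dots,Z(s))\) to
\(\cB_\nu(W,\eta)\) tends to zero, uniformly in \(s\) by compactness. Definable
choice with parameters gives bad tuples \(Z_i^\nu(s)=(y_i^\nu(s),H_i^\nu(s))\) such
that \(Z_i^\nu\to Z\) uniformly and all these curves belong to one definable family.
Consider the following scalar functions of \(s\): the coordinates of
\(Z_i^\nu-Z\), and the functions \(\abs g^{1-\vt}\), where \(g\) is a coordinate of
some \(y_i^\nu-y_j^\nu\). They tend to zero uniformly. By (D1), they have a bounded
number of monotone \(C^1\) pieces, so their pointwise derivatives tend to zero in
\(L^1\).

Except at finitely many \(s\), we have
\((1-\vt)\abs{g'}=\abs g^\vt\abs{(\abs g^{1-\vt})'}\). For large \(\nu\), we can
therefore choose \(s\) at which \eqref{eq:chain} holds for all \(N\) curves and
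\[
 \norm{(Z_i^\nu)'(s)-W}\le\eta,\qquad
 \norm{(y_i^\nu-y_j^\nu)'(s)}\le\norm{y_i^\nu(s)-y_j^\nu(s)}^\vt .
\]
Put \(V_i:=(y_i^\nu)'(s)\). By \eqref{eq:chain}, \(\ip{V_i}v=(H_i^\nu)'(s)\) for all
\(v\in\cD_\nu(y_i^\nu(s))\). So \eqref{eq:tuple} holds and the tuple is not bad. This
contradiction proves the claim.

\medskip
\noindent\emph{(i).}
Among the definable sets that contain uncountably many points of \(\cZ\), choose one
of least dimension. By cell decomposition, we may take it to be a \(C^1\) cell \(Y\).
For each rational \((W,\eta)\), the points of \(B(W,\eta)\cap Y\) that are not
interior to this set relative to \(Y\) form a definable set of smaller dimension.
That set contains only countably many points of \(\cZ\). Hence uncountably many
points \(Z\in\cZ\cap Y\) avoid all these exceptional sets.

Take such a point, a tangent vector \(W_0\) of \(Y\) at \(Z\), a rational
\(\eta>0\), and a rational \(W\) with \(\norm{W-W_0}<\eta/4\). If
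\(Z\in B(W,\eta)\), then this set contains a neighborhood of \(Z\) in \(Y\). It
therefore contains a short definable \(C^1\) arc with initial velocity \(W_0\),
contrary to the claim. Thus \(Z\notin B(W,\eta)\), and \eqref{eq:admissible} holds
for \(W_0\) with tolerance \(2\eta\). Since \(\eta\) is arbitrary, \(W_0\) is
admissible.

\medskip
\noindent\emph{(ii).}
The bad sets \(\cB_T(W,\eta)\) now depend definably on the real parameter \(T\). The
distance from any fixed tuple to \(\cB_T(W,\eta)\) is definable in \(T\), so it has a
limit in \([0,\infty]\). Hence these sets converge as \(T\to\infty\), for every
\((W,\eta)\), and no subsequence is needed in (i).

Fix \(Z=(y,H)\), \(W:=(\kappa y,-\mu H)\), and \(\eta>0\). Suppose that
\(Z\in B(W,\eta)\). Definable choice gives bad tuples \((y_i(T),H_i(T))\to Z\). Put
\(V_i:=\kappa y_i+Ty_i'\). Apply \eqref{eq:chain} to the curve
\(T\mapsto T^\kappa y_i(T)\), along which \(E=T^{-\mu}H_i(T)\). For almost every
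\(T\) and every \(v\) in the rescaled set \(\cD\) at \(y_i(T)\), we get
\[
 \ip{V_i}v=-\mu H_i+TH_i' .
\]
By \eqref{eq:hardy}, \(Ty_i'\to0\), \(TH_i'\to0\), and
\(\norm{V_i-V_j}\le o(1)\norm{y_i-y_j}^\vt\). Thus \eqref{eq:tuple} holds for some
large \(T\), a contradiction. Hence \(Z\notin B(W,\eta)\) for every \(\eta\), and
\(W\) is admissible.\qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

Consider \(2^n\) points \(z_i\in\cN^\circ\) with \(d\le E(z_i)\le8d\). Call this
tuple \emph{\(\ell\)-good} if there are vectors \(V_i\) with
\[
 \norm{V_i}\le\ell,\qquad
 \ip{V_i}v\ge d/2\ \ (v\in\cD(z_i)),\qquad
 \norm{V_i-V_j}\le\ell^{1-\vt}\norm{z_i-z_j}^\vt .
\]
This property is definable and is preserved when \(\ell\) increases. By
Theorem~\ref{thm:FS}, it suffices to show that every tuple in the set of the lemma is
\(\ell\)-good.

Suppose that a tuple \(z_i(d)\) depends definably on small \(d>0\), and put
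\(V_i:=d\,z_i'(d)\). Apply \eqref{eq:hardy} to the bounded function
\(E(z_i(d))/d\). Together with \eqref{eq:chain}, this gives, for almost every small
\(d\),
\begin{equation}\label{eq:band-slope}
 \ip{V_i}v=E(z_i(d))+o(d)\ge d/2\qquad(v\in\cD(z_i(d))).
\end{equation}

Suppose that the first assertion fails. Then, for every \(s>0\), there are \(d<s\),
\(\rho\ge1\), and a tuple with \(\norm{z_i}\le\rho\) that is not \((\rho/s)\)-good.
Choose these data definably in \(s\). The function \(d(s)\) is positive and tends to
zero, so we can use \(d\) as the parameter, and \(s(d)\to0\). Write
\(z_i=\rho y_i\) with \(\norm{y_i}\le1\). Then
\[
 V_i=\rho\Bigl(\frac{d\,\rho'(d)}{\rho(d)}\,y_i+d\,y_i'(d)\Bigr).
\]
The quotient is bounded by (D2). Hence \eqref{eq:hardy} gives
\(\norm{V_i}\le C\rho\) and
\[
 \norm{V_i-V_j}\le C\rho\norm{y_i-y_j}^\vt=C\rho^{1-\vt}\norm{z_i-z_j}^\vt .
\]
By \eqref{eq:band-slope}, the tuple is \(C\rho\)-good for almost every small \(d\).
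This contradicts \(s(d)\to0\).

Now let \(p<2\), so that \(\cN^\circ\) is bounded. Let \(\ell(d)\) be the infimum of
those \(\ell\in(0,1]\) for which all tuples are \(\ell\)-good, with \(\ell(d):=1\) if
there is no such \(\ell\). This function is definable. If it vanishes for small
\(d\), there is nothing to prove. Otherwise, choose definably a tuple that is not
\((\ell(d)/2)\)-good. By \eqref{eq:hardy}, there is \(\omega'>0\) with
\(\norm{V_i}\le Cd^{\omega'}\) and
\(\norm{V_i-V_j}\le Cd^{\omega'}\norm{z_i-z_j}^\vt\). By \eqref{eq:band-slope} and
definability, the tuple is \(Cd^{\omega'}\)-good for all small \(d\). Hence
\(\ell(d)\le2Cd^{\omega'}\), and any positive \(\omega<\min\{\omega',1/2\}\) has the
required property.\qed

\end{document}
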